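# Depth Is Free: Learning Guidance, Acquisition and Stopping for Unbiased Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Costly feedback often arrives in stages. At each stage, an unbiased estimator must choose what to query, whether to stop, and how to predict what it has not seen. We determine the price of learning all these choices from the feedback they acquire. Against $K$ arbitrary unbiased rules, the optimal excess in cumulative squared error plus cost, uniformly over the number of rounds, is $\Theta((V/\varepsilon^2+\kappa)\log K)$. Here $V$ bounds the squared reference, $1/\varepsilon\ge2$ bounds importance weights, and $\kappa>0$ bounds the cost of a round. There is no dependence on the number of stages, states, actions or output coordinates. Transitions and costs may be unknown and adversarial. Mixing the rules, which gives bounded excess for a single query of known cost, can incur $\Omega(\sqrt T)$ in this setting. Our proof uses harmonic means of acquisition designs and a depth-independent stability inequality for martingale decompositions. We also give an explicit algorithm that inspects only the sampled path and loses at most a factor of the depth.

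## 1 Introduction

An expensive reference is often produced by a sequence of operations. A label passes through increasingly accurate judges. A gradient is refined by unrolling an inner loop (Beatson & Adams, 2019). A policy is evaluated one action at a time (Hanna et al., 2017). Each observation changes the best prediction of the result and the value of continuing. Importance weighting lets the learner redirect or abandon this work without introducing bias.

Shared Residual Audited Optimization (SRAO; Anonymous, 2027) studies a single query with a known price. It mixes $K$ prediction–acquisition rules and shows that the variance removed by mixing offsets the cost of learning their weights. The cumulative excess is $O(V\log K/\varepsilon^3)$, however long training runs. This argument does not survive additional stages. A path no longer evaluates every rule, and the price of a decision depends on later answers. Two rules can even have different errors while their mixture removes no variance. *Does the price of learning remain bounded when acquiring feedback is itself a sequential decision problem?*

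We prove that it does, and that **the worst-case price at any depth is, up to a universal constant, the price at depth one**. The bound is $(161V/\varepsilon^2+2\kappa)\log K$, and both terms are necessary. It needs no stationarity, Markov structure or correct model. It also covers unknown costs, although choosing among actions with unknown costs ordinarily incurs square-root regret. The freedom to stop is what makes the difference.

The main step is *a comparison between the loss from planning with a wrong model and the information that the resulting plan collects*. Two facts establish it. First, designs that may stop are closed under harmonic means, which makes errors in acquisition a second-order effect. Second, the entire martingale decomposition of a bounded variable is Lipschitz in Hellinger distance, so errors in guidance do not accumulate with depth.

The optimal learner works with the whole tree of possible interactions. For large trees we introduce Balanced Sequential Acquisition (BSA), which consults the rules only at visited states. At depth $H$ its excess is at most $(110HV/\varepsilon^2+4\kappa)\log K$. The results apply to policy evaluation and stochastic optimization. Their one-query case settles the query-floor dependence left open by SRAO.

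## 2 Related Work

Most regret guarantees for adaptive unbiased estimation concern one decision per round. Active inference adapts predictions and label probabilities (Zrnic & Candès, 2024). Borsos et al. (2019) obtain $\widetilde O(T^{4/5})$ regret against sampling mixtures. In adaptive experiments, Noarov et al. (2025) obtain nearly logarithmic regret under a lower bound on outcomes. Chen et al. (2025) obtain the optimal square-root rate with regression adjustment under moment conditions. SRAO is closest to our work and supplies the objective and comparator.

For sequential problems, augmented estimators and their variance decompositions are classical (Robins et al., 1994; Jiang & Li, 2016). Liu et al. (2025) characterize the jointly optimal behavior policy and baseline. Mukherjee et al. (2022) prove $\widetilde O(n^{-3/2})$ excess mean squared error from $n$ samples, relative to an allocation oracle on trees with known deterministic transitions. Randomized truncation trades variance for computation (Rhee & Glynn, 2015), and Beatson & Adams (2019) tune it online. We know of no earlier bound for jointly learning sequential guidance, actions and stopping that is independent of the number of rounds.

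Several tools are borrowed. Conditional mixing is the balance heuristic of Veach & Guibas (1995). The passage from an information inequality to an adversarial learner follows Lattimore & György (2021) and Foster et al. (2022). BSA uses the Prod update (Cesa-Bianchi et al., 2007) and chooses predictions in the manner of defensive forecasting (Vovk et al., 2005). Its analysis cancels a variance penalty against curvature, as in van der Hoeven et al. (2022) and SRAO.

## 3 Sequential Acquisition: Guidance, Queries and Stopping

### 3.1 Protocols and rules

A *protocol* is a finite rooted tree whose levels alternate between states and queries. The root $s_0$ and the leaves are states. We write $s$ for a state, $u$ for a query, $v$ for a non-root state (an *answer*), and $z$ for a terminal state. The parent of a node $n$ is $n^-$.

Each terminal state carries a reference $G(z)$ in the ball $\mathbb B=\{g\in\mathbb R^d:\|g\|^2\le V\}$, where $V>0$. Reaching an answer $v$ costs $c(v)\ge0$. Every path has total cost at most $\kappa$ and contains at most $H$ queries.

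A known *reference policy* chooses queries with probabilities $e(u\mid s)>0$ and never stops early. An unknown *environment* chooses answers with probabilities $\pi(v\mid u)$, and thereby determines both references and costs. Let $e(n)$ and $\pi(n)$ be the products of the respective probabilities on the path to $n$. Let $m_\pi(n)$ be the mean reference obtained by continuing from $n$ under $e$ and $\pi$. The target is $\tau_\pi=m_\pi(s_0)$.

A *design* randomly chooses a query or stops at each nonterminal state. We record stopping by attaching a stop leaf to that state. Queries and stop leaves are called *decisions*. Write $p(n)$ for the product of the design's probabilities on the path to $n$. Designs are exactly the nonnegative solutions of

$$p(s_0)=1,\qquad p(v)=p(v^-),\qquad \sum_{u:\,u^-=s}p(u)\le p(s),\tag{1}$$

with the remaining mass assigned to the stop leaf. The learner observes one path $\omega$, called the *transcript*. Its law $P=p\pi$ visits $n$ with probability $P(n)=p(n)\pi(n)$.

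For $0<\varepsilon\le1$, let $\mathcal D_\varepsilon$ be the set of designs with $p\ge\varepsilon e$ at all states and queries. This *floor* says that the cumulative importance weight $\rho=e/p$ is at most $1/\varepsilon$. Throughout, $B=\sqrt V/\varepsilon$.

A *rule* is a design $p$ with an estimate $X(\omega)$ whose mean is $\tau_\pi$ in every environment. Its loss is

$$\ell(p,X;\pi)=\mathbb E_{p\pi}\Big[\|X-\tau_\pi\|^2+\sum_{v\in\omega}c(v)\Big].$$

The *mixture* of rules $(p_a,X_a)$ with weights $r_a$ is

$$p=\sum_a r_ap_a,\qquad X(\omega)=\frac{\sum_a r_ap_a(\omega)X_a(\omega)}{p(\omega)},\tag{2}$$

with $X$ arbitrary where $p(\omega)=0$. This is SRAO's aggregation. The mixture is a rule, and Jensen's inequality bounds its loss by the weighted average loss.

The principal examples are *guided rules* $(p,q)$. Guidance assigns a prediction $q(u)\in\mathbb B$ to each query. Put $q(z)=G(z)$ at terminal states and $q(s)=\sum_u e(u\mid s)q(u)$ at other states. The estimate is

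$$X=q(s_0)+\sum_{v\in\omega}\rho(v)\delta(v),\qquad \delta(v)=q(v)-q(v^-).\tag{3}$$

It is unbiased because the expected corrections telescope under $e$. With a single query, (3) is SRAO's residual correction.

Learning proceeds for $T$ rounds with $K\ge2$ rule identities. The protocol, rules and environment in a round may be arbitrary functions of earlier transcripts, subject to the known bounds above. The learner sees the protocol and rules, executes a rule of its own, and observes only its transcript. Its *excess* is

$$R_T=\mathbb E\sum_{t\le T}\ell_t(\text{learner})-\min_a\mathbb E\sum_{t\le T}\ell_t(a).$$

All rules are evaluated on the learner's history.

### 3.2 Learning along one path

BSA combines guided rules $(p_a,q_a)$ with $p_a\in\mathcal D_\varepsilon$. Let $r$ be the current weights and $\rho_a=e/p_a$. At every state and query, define $p(n)$ as the positive solution of the *balance equation*

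$$\sum_a r_a\theta_a(n)=0,\qquad \theta_a(n)=\frac{p_a(n)-p(n)}{p_a(n)+p(n)}.\tag{4}$$

The resulting design may stop even when no rule does.

On reaching a nonterminal state $s$, compute for each available query

$$\bar\rho(u)=\sum_a r_a\rho_a(u),\qquad \beta(u)=\sum_a r_a\big[\rho_a(u)q_a(u)-\rho_a(s)q_a(s)+(\rho_a(s)-\rho(s))q(s^-)\big].$$

The last term is zero at the root. Choose the predictions $q(u)\in\mathbb B$ jointly to minimize

$$\sum_u e(u\mid s)\big[\bar\rho(u)\|q(u)\|^2-2\langle\beta(u),q(u)\rangle\big]-\rho(s)\Big\|\sum_u e(u\mid s)q(u)\Big\|^2.\tag{5}$$

Lemma A.4 shows that (4) defines a design and that (5) is convex.

To score rule $a$, put $f_a=q_a-q$ and $\alpha(v)=\rho(v)^2\|\delta(v)\|^2$. For a query $u$ with parent $s$, define

$$w_a(u)=\rho_a(u)f_a(u)-\rho_a(s)f_a(s),\qquad k_a(u)=(\rho(s)-\rho_a(s))\delta(s),$$

where $\delta(s_0)=0$. The score is

$$Z_a=2\sum_{v\in\omega}\theta_a(v)\big(\alpha(v)-c(v)\big)+2\rho(z)\sum_{u\in\omega}\big\langle w_a(u)+k_a(u),\,G(z)-q(u)\big\rangle.\tag{6}$$

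The second term is included only when the transcript reaches a terminal state $z$.

> **Algorithm 1. Balanced Sequential Acquisition**
>
> Set $\eta=(110HB^2+4\kappa)^{-1}$ and $W_a=1$ for all $a$. In each round:
>
> 1. Set $r_a=W_a/\sum_bW_b$ and start at the root.
> 2. At each visited nonterminal state $s$, solve (4) and (5). Make query $u$ with probability $p(u)/p(s)$, and stop with the remaining probability.
> 3. Return the estimate (3).
> 4. Update $W_a\leftarrow W_a(1+\eta Z_a)$.

## 4 Theory and mechanisms

### 4.1 Information and learning guarantees

The first theorem concerns one round. It bounds the loss from a wrong model by the evidence collected against that model.

**Theorem 4.1 (Excess loss is controlled by acquired information).** *For every environment $\bar\pi$ there is a rule $(p,X)$ with $p\in\mathcal D_\varepsilon$ such that, for every environment $\pi$ and every rule $(p',X')$ with $p'\in\mathcal D_\varepsilon$,*

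$$\ell(p,X;\pi)-\ell(p',X';\pi)\le\Big(\frac{160V}{\varepsilon^2}+2\kappa\Big)\,\mathrm{KL}(p\pi\,\|\,p\bar\pi).\tag{7}$$

*Proof idea.* Use the optimal rule for $\bar\pi$. Test its optimality against the harmonic mean of $p$ and $p'$. The remaining terms measure changes in visit probabilities and in the martingale increments of one bounded variable. Lemma A.2 controls the increments over all stages at once. Appendix A.1 gives the proof. □

The divergence in (7) involves only the learner's design. The comparator may concentrate on paths that the learner rarely visits.

**Theorem 4.2 (The price of learning at any depth).** *There is a learner such that, for all $T$ and all libraries with designs in $\mathcal D_\varepsilon$,*

$$R_T\le\Big(\frac{161V}{\varepsilon^2}+2\kappa\Big)\log K.\tag{8}$$

*Conversely, let $\varepsilon\le1/2$ and $\kappa>0$. For all sufficiently large $T$, every learner has*

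$$R_T\ge\frac1{900}\Big(\frac V{\varepsilon^2}+\kappa\Big)\lfloor\log_2K\rfloor$$

*on some depth-one instance with guided rules in $\mathcal D_\varepsilon$. This includes learners that ignore the floor.*

*Proof idea.* A separation argument turns (7) into a weight update that pays for the excess against every rule simultaneously. The logarithms of the weights telescope. The lower bound hides either a rare large reference or a rare large cost. See Appendices A.2 and A.4. □

The library's estimates need not be bounded or have the form (3). The learner in (8) solves a problem over the whole tree, and we make no efficiency claim for it. BSA uses only the local computations in Algorithm 1.

**Theorem 4.3 (Explicit learning along the sampled path).** *For guided rules with designs in $\mathcal D_\varepsilon$, Algorithm 1 satisfies*

$$R_T\le\Big(\frac{110HV}{\varepsilon^2}+4\kappa\Big)\log K\qquad\text{for all }T.$$

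*Proof idea.* Equations (4) and (5) prevent the total weight from growing. Each expected score exceeds the corresponding excess loss by a curvature term, which also controls the score's second moment. See Appendix A.3. □

The floor can be removed at the optimal cost in $T$ and $K$.

**Corollary 4.4 (Arbitrary libraries).** *For known $T\ge\log_2K$ and rules with no floor, some learner satisfies*

$$R_T\le162\,(V\log K)^{1/3}\big((V+\kappa)T\big)^{2/3}+2\kappa\log K$$

*at every depth. For $\kappa=V$, the order $VT^{2/3}(\log K)^{1/3}$ is optimal.*

### 4.2 Why mixing the rules is not enough

Two examples show why a different aggregation is needed. Both have $K=2$, $\varepsilon=1/2$ and $G\equiv0$. Each uses independent fair bits, one per round. Their signed sum $S_T$ satisfies $\mathbb E|S_T|\ge\sqrt{T/3}$, by Hölder's inequality and $\mathbb ES_T^4\le3T^2$.

**Mixtures fail even without costs.** A first query, which both rules always make, reveals the bit. Three queries then become available, with $e$ uniform. Rule $a\in\{0,1\}$ chooses them with probabilities $(\lambda,1-2\lambda,\lambda)$, where $\lambda=1/6$ if the bit equals $a$ and $\lambda=1/3$ otherwise. It returns $\sqrt V$, $0$ or $-\sqrt V$, respectively. This is a guided rule with predictions $0$ at the first stage and $3\lambda\sqrt V(-1,0,1)$ at the second.

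The two losses are $V/3$ and $2V/3$. The rules agree on every transcript, so (2) removes no variance. A mixture whose weights are chosen before the round has mean loss $V/2$. The better rule has total loss $VT/2-V|S_T|/6$. Every such learner therefore has $R_T\ge(V/6)\sqrt{T/3}$ on some bit sequence.

**Stopping is necessary.** Take two queries, with $e$ uniform. The bit determines which one costs $\kappa$, and the other is free. The rules use probabilities $(3/4,1/4)$ and $(1/4,3/4)$ and return zero. A learner that never stops pays $\kappa/2$ per round on average. The better rule pays $\kappa T/2-\kappa|S_T|/4$ in total. Hence $R_T\ge(\kappa/4)\sqrt{T/3}$ on some sequence.

## 5 Consequences for learning

### 5.1 Policy evaluation and gradient estimation

In a finite episodic decision process, take histories as states, the target policy as $e$, and the return as $G$. Omit actions that the target never takes. A guided rule then consists of a behavior policy, a critic and a truncation policy.

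Suppose the environment and library are fixed and costs are zero. Let $\sigma_*^2$ be the smallest variance in the library. The errors in different rounds are martingale differences, so (8) gives

$$\mathbb E\Big\|\frac1T\sum_{t\le T}X_t-\tau_\pi\Big\|^2\le\frac{\sigma_*^2}{T}+\frac{161V\log K}{\varepsilon^2T^2}.$$

**Learning the behavior policy and critic together costs only order $T^{-2}$**, with unknown transitions and no accurate critic assumed.

The environment may also move with training. Suppose $\tau_t=\nabla F(x_t)$ for an $L$-smooth function $F\ge F_*$, and $x_{t+1}=x_t-\gamma X_t$ with $0<\gamma\le1/L$. Smoothness gives

$$F(x_{t+1})\le F(x_t)-\tfrac\gamma2\|\nabla F(x_t)\|^2+\tfrac\gamma2\|X_t-\tau_t\|^2.$$

Summing as in SRAO, with $\mathcal O_T$ the best rule's expected cumulative loss, yields

$$\mathbb E\sum_{t\le T}\big[\|\nabla F(x_t)\|^2+\mathrm{cost}_t\big]\le\frac{2(F(x_1)-F_*)}{\gamma}+\mathcal O_T+\Big(\frac{161V}{\varepsilon^2}+2\kappa\Big)\log K.$$

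### 5.2 A single query of known cost

SRAO assumes $\|G_t-P_{t,a}\|^2\le V$ for predictions $P_{t,a}$, and allows any known price $\kappa_t$. Center at $P_{t,1}$ and project the other predictions onto $\mathbb B$, which cannot increase their losses.

If $\kappa_t>V/\varepsilon^2$, each rule's loss is increasing in its query probability on $[\varepsilon,1]$. On such rounds, reset all these probabilities to $\varepsilon$. BSA then also uses $\varepsilon$, so the costs cancel and can be omitted from the scores.

The proof of Theorem 4.3 applies to continuous answers, with sums over answers replaced by integrals. Taking $H=1$ and $\kappa=V/\varepsilon^2$ gives

$$R_T\le114\,V\varepsilon^{-2}\log K.$$

The first construction in Appendix A.4 has a known constant price. Thus $\varepsilon^{-2}$ is the optimal floor dependence in SRAO's setting.

## 6 Conclusion

Guidance, acquisition and stopping can be learned together at a total price determined by the library size and the scales $V/\varepsilon^2$ and $\kappa$. These scales concern whole paths and may grow with depth in a particular application. Depth adds no further price.

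Our rules must be unbiased in every environment. This excludes estimators whose validity depends on agreement between different branches, for which selection can become a bandit problem (Neufeld et al., 2014). It remains open whether an efficient algorithm confined to the sampled path can remove the factor $H$ in Theorem 4.3.

## A Mathematical analysis

Lemma A.1 identifies the loss that no estimator can avoid under a given design. Lemma A.2 controls martingale decompositions under a change of law. Together they prove Theorem 4.1, and Lemma A.3 converts that theorem into a learner. Appendix A.3 analyzes BSA independently. Appendix A.4 gives the lower bounds and removes the floor.

### A.1 Estimation and stability

Write $\mathbb E_\pi[X\mid n]$ for the mean of $X$ when the interaction continues from $n$. For $p\in\mathcal D_\varepsilon$, this is defined even if $\pi(n)=0$. Put

$$\Lambda(p;\pi)=\sum_v\pi(v)\Big[\frac{e(v)^2}{p(v)}\|m_\pi(v)-m_\pi(v^-)\|^2+p(v)c(v)\Big].$$

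**Lemma A.1 (Unavoidable loss).** *For every rule with $p\in\mathcal D_\varepsilon$ and every answer $v$,*

$$\mathbb E_\pi[X\mid v]-\mathbb E_\pi[X\mid v^-]=\rho(v)\big(m_\pi(v)-m_\pi(v^-)\big).$$

*Consequently,*

$$\ell(p,X;\pi)=\Lambda(p;\pi)+\sum_{n\text{ decision}}P(n)\big\|\mathbb E_\pi[X\mid n]-\mathbb E_\pi[X\mid n^-]\big\|^2.\tag{9}$$

*Proof.* Let $u=v^-$. Fix the answer probabilities outside the subtree of $u$ so that $\pi(u)>0$, and vary those inside it. Up to a constant, the bias of $X$ is

$$\pi(u)p(u)\big(\mathbb E_\pi[X\mid u]-\rho(u)m_\pi(u)\big).$$

The bias is always zero. Hence the expression in parentheses does not depend on the answer probabilities in the subtree. Compare a given choice of them with the modification that answers $v$ surely at $u$. Since $\rho(v)=\rho(u)$, this gives the first identity. Orthogonality of martingale increments gives (9). □

The next lemma concerns any finite rooted tree and any function $Y$ on its leaves with $\|Y\|\le B$. For a law $P$ on the leaves, let $P(n)$ be the mass below $n$. Put $M^P(n)=\mathbb E_P[Y\mid n]$ and $d^P(n)=M^P(n)-M^P(n^-)$, with $d^P(n)=0$ if $P(n)=0$. Sums over $n$ exclude the root. Define

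$$\xi^P(n)=\sqrt{P(n)}\,d^P(n),\qquad h^2(P,Q)=\sum_\omega\big(\sqrt{P(\omega)}-\sqrt{Q(\omega)}\big)^2.$$

We use the standard inequality $h^2(P,Q)\le\mathrm{KL}(P\|Q)$.

**Lemma A.2 (Stability at every depth).** *For any laws $P$ and $Q$,*

$$\sum_n\|\xi^P(n)-\xi^Q(n)\|^2\le64B^2h^2(P,Q),\tag{10}$$

$$\sum_n\big(\sqrt{P(n)}-\sqrt{Q(n)}\big)^2\|d^Q(n)\|^2\le16B^2\,\mathrm{KL}(P\|Q).\tag{11}$$

*Proof.* We first recall the martingale form of Carleson's embedding. For any $U\ge0$ on the nodes,

$$\sum_nP(n)U(n)\|d^P(n)\|^2\le4B^2\,\mathbb E_P\max_{n\in\omega}U(n).\tag{12}$$

Indeed, the sum of $P\|d^P\|^2$ over a node $n$ and its descendants equals

$$P(n)\,\mathbb E_P[\|Y-M^P(n^-)\|^2\mid n]\le4B^2P(n).$$

Apply this at the first non-root node on each path where $U>\lambda$, and integrate over $\lambda>0$.

*Proof of (10).* The vector $\xi^P$ is continuous in $P$, because $\|d^P\|\le2B$. We may therefore assume that $P$ and $Q$ have full support. On the leaves, put

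$$\psi_\lambda=(1-\lambda)\sqrt P+\lambda\sqrt Q,\qquad P_\lambda=\psi_\lambda^2,\qquad g=2\dot\psi_\lambda/\psi_\lambda,$$

where a dot denotes differentiation in $\lambda$. The measure $P_\lambda$ need not have mass one. Orthogonality, Doob's inequality and (12) still apply, by homogeneity. We have $\dot P_\lambda=gP_\lambda$, and the norm of $g$ in $L^2(P_\lambda)$ is $\|g\|=2h(P,Q)$.

Let $M,d,\xi$ correspond to $P_\lambda$. Let $\Gamma(n)$ and $A(n)$ be the conditional means of $g$ and $gY$ under $P_\lambda$. Differentiation gives

$$\dot P_\lambda(n)=\Gamma(n)P_\lambda(n),\qquad \dot M(n)=A(n)-\Gamma(n)M(n).$$

Writing $\Delta$ for the increment from $n^-$ to $n$, we obtain

$$\dot\xi(n)=\sqrt{P_\lambda(n)}\,\Big[\Delta A(n)-M(n^-)\Delta\Gamma(n)-\tfrac12\Gamma(n)d(n)\Big].$$

By orthogonality, each of the first two terms has $\ell^2$ norm at most $B\|g\|$. By (12) and Doob's $L^2$ inequality,

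$$\sum_nP_\lambda(n)\Gamma(n)^2\|d(n)\|^2\le16B^2\|g\|^2.$$

Thus the third term has norm at most $2B\|g\|$, and $\|\dot\xi\|\le8Bh(P,Q)$. Integration over $[0,1]$ proves (10).

*Proof of (11).* Assume $P\ll Q$, since otherwise the claim is trivial. Put $L(n)=P(n)/Q(n)$ on nodes of positive $Q$-mass. Let $S\ge1$ and $I\le1$ be its maximum and minimum along the path, including the root. We adapt the proof of Doob's $L\log L$ inequality. Stopping at the first crossing of $\lambda$ gives

$$\lambda Q(S\ge\lambda)\le P(S\ge\lambda),\qquad P(I\le\lambda)\le\lambda Q(I\le\lambda).$$

Divide by $\lambda$ and integrate over $(1,\infty)$ and $(0,1)$, respectively. For either $U=S$ or $U=I$, this yields the first inequality in

$$\mathbb E_Q(U-1)\le\mathbb E_P\log U=2\,\mathrm{KL}(P\|Q)+2\,\mathbb E_P\log\frac{\sqrt U}{L(\omega)}\le2\,\mathrm{KL}(P\|Q)+2\big(\mathbb E_Q\sqrt U-1\big).$$

The last step uses $\log x\le x-1$. Rearranging gives $\mathbb E_Q(\sqrt U-1)^2\le2\,\mathrm{KL}(P\|Q)$. Adding the two cases shows

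$$\mathbb E_Q\max_{n\in\omega}\big(\sqrt{L(n)}-1\big)^2\le4\,\mathrm{KL}(P\|Q).$$

Now apply (12) under $Q$ to the function $(\sqrt L-1)^2$. □

We also use the harmonic mean $\operatorname{hm}(x,y)=2xy/(x+y)$. It is increasing, concave and homogeneous on positive pairs. In particular,

$$\sum_i\operatorname{hm}(x_i,y_i)\le\operatorname{hm}\Big(\sum_ix_i,\sum_iy_i\Big).\tag{13}$$

Since $\operatorname{hm}(x,y)\ge\min\{x,y\}$, the set $\mathcal D_\varepsilon$ is closed under nodewise harmonic means on states and queries. This is where stopping is used: any deficit in (13) goes to the stop leaf.

**Proof of Theorem 4.1.** Let $p$ minimize $\Lambda(\cdot\,;\bar\pi)$ over the compact convex set $\mathcal D_\varepsilon$. Put $P=p\pi$ and $Q=p\bar\pi$. We may assume $P\ll Q$.

Let $Y=\rho(z)G(z)$ at terminal states and $Y=0$ at stop leaves. Then $(p,Y)$ is a rule and $\|Y\|\le B$. Put $\bar d(n)=\mathbb E_{\bar\pi}[Y\mid n]-\mathbb E_{\bar\pi}[Y\mid n^-]$, which equals $d^Q(n)$ whenever $Q(n)>0$. Define

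$$X=Y-\sum_{n\in\omega,\ n\text{ decision}}\bar d(n).$$

At each state, the subtracted increment has mean zero under the design's own randomization. Hence $(p,X)$ is a rule, and it depends only on $\bar\pi$.

*Guidance.* By (9),

$$\ell(p,X;\pi)-\Lambda(p;\pi)=\sum_{n\text{ decision}}P(n)\|d^P(n)-d^Q(n)\|^2.$$

Use $\sqrt P(d^P-d^Q)=(\xi^P-\xi^Q)+(\sqrt Q-\sqrt P)d^Q$ and (11) to get

$$\ell(p,X;\pi)-\Lambda(p;\pi)\le2\sum_{n\text{ decision}}\|\xi^P(n)-\xi^Q(n)\|^2+32B^2\,\mathrm{KL}(P\|Q).\tag{14}$$

*Acquisition.* For each answer $v$, put $x_v=\|\xi^P(v)\|^2$ and $y_v=P(v)c(v)$. Define $\bar x_v,\bar y_v$ in the same way under $Q$. By Lemma A.1, these are the two summands of $\Lambda(p;\pi)$ and $\Lambda(p;\bar\pi)$, respectively. With $\theta=(p'-p)/(p'+p)\in(-1,1)$,

$$\Lambda(p;\pi)-\Lambda(p';\pi)=2\sum_v\Big[\frac{x_v\theta_v}{1+\theta_v}-\frac{y_v\theta_v}{1-\theta_v}\Big].$$

The design $p(1+\theta)=\operatorname{hm}(p,p')$ is feasible. First-order optimality of $p$ therefore gives $\sum_v(\bar y_v-\bar x_v)\theta_v\ge0$. Add twice this sum to the preceding display. The resulting bracket is

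$$\Big[x_v+\bar x_v-\frac{x_v}{1+\theta_v}-\bar x_v(1+\theta_v)\Big]+\Big[y_v+\bar y_v-\frac{y_v}{1-\theta_v}-\bar y_v(1-\theta_v)\Big].$$

By the arithmetic–geometric mean inequality, it is at most $(\sqrt{x_v}-\sqrt{\bar x_v})^2+(\sqrt{y_v}-\sqrt{\bar y_v})^2$. The reverse triangle inequality bounds the first square by $\|\xi^P(v)-\xi^Q(v)\|^2$. It also gives

$$\sum_v\big(\sqrt{y_v}-\sqrt{\bar y_v}\big)^2\le\sum_vc(v)\sum_{\omega\ni v}\big(\sqrt{P(\omega)}-\sqrt{Q(\omega)}\big)^2\le\kappa h^2(P,Q).$$

Consequently,

$$\Lambda(p;\pi)-\Lambda(p';\pi)\le2\sum_v\|\xi^P(v)-\xi^Q(v)\|^2+2\kappa h^2(P,Q).\tag{15}$$

Equation (9) gives $\ell(p',X';\pi)\ge\Lambda(p';\pi)$. Decisions and answers partition the non-root nodes. Adding (14) and (15) and applying (10) proves (7), with constant $128B^2+32B^2+2\kappa$. □

### A.2 Learning against an adversary

Put $C=160B^2+2\kappa$.

**Lemma A.3 (One update serves every rule).** *Fix a library with designs in $\mathcal D_\varepsilon$, a positive probability vector $r$, and $\zeta>0$. There are a rule $(p,X)$ and positive probability vectors $r'(\omega)$ such that, for every $a$ and $\pi$,*

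$$F_{a,\pi}:=\ell(p,X;\pi)-\ell(p_a,X_a;\pi)-C\,\mathbb E_{p\pi}\log\frac{r'_a(\omega)}{r_a}\le\zeta.$$

*Proof.* The term $\|\tau_\pi\|^2$ cancels between the two variances, so $F_{a,\pi}$ is linear in the vector $(\pi(n))_n$. Each such vector is an average of vectors of deterministic environments, as one sees by drawing all answers in advance. Conversely, every average defines an environment through $\pi(v\mid u)=\pi(v)/\pi(u)$, with arbitrary values when $\pi(u)=0$. It suffices to consider the finitely many pairs $(a,\pi)$ with $\pi$ deterministic.

Let $\mathcal U$ be the set of vectors that dominate $(F_{a,\pi})$ coordinatewise for some choice of $(p,X,r')$. This set is convex. To see it, mix two choices by (2), and average their updates $r'$ with the same transcript-dependent coefficients. Then apply Jensen's inequality to $\|\cdot\|^2$ and $-\log$.

If the lemma fails, $\mathcal U$ is disjoint from the open set of vectors whose coordinates are all below $\zeta$. Separation gives a probability distribution $\nu$ on the pairs $(a,\pi)$ such that $\mathbb E_\nu F_{a,\pi}\ge\zeta$ for every choice of $(p,X,r')$.

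Let $\nu_a$ be the marginal probability of $a$. For $\nu_a>0$, let $\pi_a$ be the average environment conditional on $a$, and put $\bar\pi=\sum_a\nu_a\pi_a$. Choose the rule of Theorem 4.1 for $\bar\pi$. Write $P_a=p\pi_a$ and $Q=p\bar\pi=\sum_a\nu_aP_a$. For $0<\lambda<1$, set

$$r'_a(\omega)=(1-\lambda)\frac{\nu_aP_a(\omega)}{Q(\omega)}+\lambda r_a,$$

with $r'=r$ where $Q(\omega)=0$. For $\nu_a>0$,

$$\mathbb E_{P_a}\log\frac{r'_a}{r_a}\ge\log(1-\lambda)+\mathrm{KL}(P_a\|Q)+\log\frac{\nu_a}{r_a}.$$

Linearity and (7) now give

$$\mathbb E_\nu F_{a,\pi}=\sum_a\nu_aF_{a,\pi_a}\le-C\log(1-\lambda)-C\sum_a\nu_a\log\frac{\nu_a}{r_a}\le-C\log(1-\lambda).$$

For small $\lambda$ this is below $\zeta$, a contradiction. □

**Proof of the upper bound in Theorem 4.2.** Start with uniform weights $r_1$. In round $t$, apply Lemma A.3 with $r=r_t$ and $\zeta=2^{-t-1}B^2$. Execute its rule and set $r_{t+1}=r'(\omega_t)$. The lemma holds for every environment, so it applies conditionally on the past. For each $a$,

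$$\mathbb E\sum_{t\le T}[\ell_t(\text{learner})-\ell_t(a)]\le C\,\mathbb E\log\frac{r_{T+1,a}}{r_{1,a}}+\frac{B^2}2\le(C+B^2)\log K.\qquad\square$$

### A.3 Learning from the sampled path

**Lemma A.4 (Validity of the local steps).** *Equation (4) defines a design in $\mathcal D_\varepsilon$. The objective (5) is convex. On every transcript, $\sum_ar_aZ_a\le0$.*

*Proof.* The sum in (4) is strictly decreasing in $p(n)$. Its unique zero lies between $\min_ap_a(n)$ and $\max_ap_a(n)$. This gives the floor and the equalities in (1).

Equation (4) is equivalent to $p(n)=\sum_ar_a\operatorname{hm}(p_a(n),p(n))$. At a nonterminal state $s$, put $\sigma=\sum_{u:\,u^-=s}p(u)$. By (13),

$$\sigma\le\sum_ar_a\operatorname{hm}(p_a(s),\sigma),\qquad\text{that is,}\qquad\sum_ar_a\frac{p_a(s)-\sigma}{p_a(s)+\sigma}\ge0.$$

Monotonicity gives $\sigma\le p(s)$, so $p$ is a design.

Next, $\rho_a/\rho=(1-\theta_a)/(1+\theta_a)\ge1-2\theta_a$, so $\bar\rho\ge\rho$. Also,

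$$\sum_u\frac{e(u\mid s)}{\rho(u)}=\frac{\sigma}{e(s)}\le\frac1{\rho(s)}.$$

Cauchy–Schwarz therefore gives

$$\rho(s)\Big\|\sum_ue(u\mid s)q(u)\Big\|^2\le\sum_ue(u\mid s)\bar\rho(u)\|q(u)\|^2$$

for arbitrary vectors $q(u)$. This proves convexity.

The gradient of (5) with respect to $q(u)$ is $-2e(u\mid s)$ times

$$\beta(u)-\bar\rho(u)q(u)+\rho(s)q(s)=\sum_ar_a\big(w_a(u)+k_a(u)\big).$$

At a minimizer, this vector has nonpositive inner product with $g-q(u)$ for every $g\in\mathbb B$. Thus the second term of (6) has nonpositive $r$-average. The first has average zero by (4). □

Fix a rule $a$ and drop its subscript from $\theta,w,k,f,Z$. Put $\mu(n)=e(n)\pi(n)$ and $J=J_1+J_2+J_3$, where

$$J_1=\sum_vP(v)\alpha(v)\frac{2\theta(v)^2}{1+\theta(v)},\qquad J_2=\sum_vP(v)c(v)\frac{2\theta(v)^2}{1-\theta(v)},\qquad J_3=\varepsilon\sum_u\mu(u)\|w(u)\|^2.$$

**Lemma A.5 (Curvature controls the score).** *In every environment,*

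$$\ell(p,q)-\ell(p_a,q_a)\le\mathbb EZ-J,\qquad \eta\,\mathbb EZ^2\le J,\qquad \eta|Z|\le\tfrac12.$$

*Proof.* Put $D=m_\pi-q$. Given a state or query $n$, the corrections in (3) strictly after $n$ have mean $\rho(n)D(n)$. Expanding the square gives

$$\ell(p,q)=\sum_v\mu(v)\rho(v)\big[\|\delta(v)\|^2+2\langle\delta(v),D(v)\rangle\big]-\|D(s_0)\|^2+\sum_vP(v)c(v).$$

*Changing the design.* Subtract the same formula with $p_a$ in place of $p$, using

$$1-\frac p{p_a}=2\theta-\frac{2\theta^2}{1+\theta},\qquad 1-\frac{p_a}p=-2\theta-\frac{2\theta^2}{1-\theta}.$$

At terminal states $D=0$. At other states, $\mu(s)D(s)=\sum_{u:\,u^-=s}\mu(u)D(u)$. Hence

$$\ell(p,q)-\ell(p_a,q)=2\sum_vP(v)\theta(v)\big(\alpha(v)-c(v)\big)+2\sum_u\mu(u)\langle k(u),D(u)\rangle-J_1-J_2.\tag{16}$$

*Changing the guidance.* Work under the design $p_a$. Let $X$ be the estimate with guidance $q$, and let $X-N$ be the estimate with guidance $q_a$. Extend $w$ to the stop leaf at $s$ by the value $-\rho_a(s)f(s)$. Rearranging (3) shows that $N$ is the sum of $w$ over the decisions on the path.

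These terms have conditional mean zero under $p_a$, because $f(s)=\sum_ue(u\mid s)f(u)$. Orthogonality and the floor give

$$\mathbb E\|N\|^2\ge\sum_up_a(u)\pi(u)\|w(u)\|^2\ge J_3.$$

Given a decision at $s$, the mean of $X$ is its partial sum at $s$, plus $\rho_a(u)D(u)$ if the decision is a query $u$. The partial sum contributes nothing to $\mathbb E\langle X,N\rangle$, again because $w$ has conditional mean zero. Therefore

$$\ell(p_a,q)-\ell(p_a,q_a)=2\mathbb E\langle X,N\rangle-\mathbb E\|N\|^2\le2\sum_u\mu(u)\langle w(u),D(u)\rangle-J_3.\tag{17}$$

Return to the learner's law $P$. Since $P(z)\rho(z)=\mu(z)$, the right sides of (16) and (17) sum to $\mathbb EZ-J$.

*Second moment.* Split $Z=Z_\alpha+Z_c+Z_w+Z_k$ according to the four quantities in (6). Along a path, $\sum\alpha\le4HB^2$ and $\sum c\le\kappa$. Cauchy–Schwarz and $|\theta|<1$ give

$$\mathbb EZ_\alpha^2\le16HB^2J_1,\qquad \mathbb EZ_c^2\le4\kappa J_2.$$

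For the other two terms, use $\|G-q\|^2\le4V$ and $P(z)\rho(z)^2\le\mu(z)/\varepsilon$:

$$\mathbb EZ_w^2\le\frac{16HV}\varepsilon\sum_u\mu(u)\|w(u)\|^2=16HB^2J_3,$$

$$\mathbb EZ_k^2\le\frac{16HV}\varepsilon\sum_v\mu(v)\big(\rho(v)-\rho_a(v)\big)^2\|\delta(v)\|^2\le32HB^2J_1.$$

The last step follows from $\rho+\rho_a\le2/\varepsilon$ and the identity

$$\mu(\rho-\rho_a)^2\|\delta\|^2=(\rho+\rho_a)\,P\alpha\,\frac{2\theta^2}{1+\theta}.$$

Minkowski's inequality followed by Cauchy–Schwarz gives

$$\mathbb EZ^2\le\Big(\big[(4+\sqrt{32})^2+16\big]HB^2+4\kappa\Big)J\le J/\eta.$$

*Range.* We have $\|w\|\le4B$, $\|k\|\le2B$ and $\rho(z)\|G(z)-q(u)\|\le2B$. Thus $|Z|\le32HB^2+2\kappa\le1/(2\eta)$. □

**Proof of Theorem 4.3.** The weights stay positive by Lemma A.5, and their sum never increases by Lemma A.4. Hence $\sum_t\log(1+\eta Z_{t,a})\le\log K$ on every history. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, Lemma A.5 gives, conditionally on the past,

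$$\mathbb E\log(1+\eta Z_{t,a})\ge\eta\big[\ell_t(\text{learner})-\ell_t(a)\big].$$

Sum over rounds and take expectations. □

### A.4 Lower bounds and removal of the floor

**Proof of the lower bound in Theorem 4.2.** Use one query and a scalar reference with an independent fair sign. Fix $\varphi>0$ with $4\varphi\le1$ and $18\varphi\varepsilon\le1$. We give two constructions, each with environments $i=1,2$.

1. *Rare reference.* The cost is always $c_0=\varphi V/\varepsilon^2$. The reference is $\pm\sqrt V$ with probability $\varphi$ in environment 1 and $4\varphi$ in environment 2. Otherwise it is zero.
2. *Rare cost.* The reference is $\pm2\varepsilon\sqrt{\kappa\varphi}$. The cost is $\kappa$ with probability $4\varphi$ in environment 1 and $\varphi$ in environment 2. Otherwise it is zero. Put $c_0=\kappa\varphi$.

For small $\varphi$, both constructions respect the bounds $V$ and $\kappa$. In each, the two answer laws are at total variation distance $3\varphi$.

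In environment $i$, the mean cost $c_i$ is at least $c_0$, and the reference has variance $c_i(i\varepsilon)^2$. Zero guidance with query probability $i\varepsilon$ has loss $2c_ii\varepsilon$. Any unbiased rule must query with some probability $p>0$. By (9), whose proof needs only positivity of $p$, its excess over that loss is at least

$$c_0\,(p-i\varepsilon)^2/p.$$

Consider a block of $N=\lfloor1/(18\varphi\varepsilon)\rfloor$ rounds, starting from any learner state. Let $S$ be the expected number of queries in environment 1. If $S\ge3\varepsilon N$, the excess in that environment is at least $c_0(S-2\varepsilon N)\ge c_0\varepsilon N$.

Otherwise, couple the two runs using the same learner randomness and maximally coupled answers. They differ with probability at most $3\varphi S\le1/2$. While they agree, their two excesses in a round sum to at least

$$c_0\min_{p>0}\frac{(p-\varepsilon)^2+(p-2\varepsilon)^2}{p}=(2\sqrt{10}-6)\,c_0\varepsilon>0.32\,c_0\varepsilon.$$

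In either case, the excess averaged over the two environments is at least $0.08\,c_0\varepsilon N\ge c_0/(450\varphi)$. The ratio $c_0/\varphi$ equals $V/\varepsilon^2$ in the first construction and $\kappa$ in the second.

Now use $j=\lfloor\log_2K\rfloor$ blocks, with an independent uniform environment in each. The library contains all $2^j$ assignments of the rates $\varepsilon$ and $2\varepsilon$ to blocks, padded with duplicates. One rule is optimal in every block. Averaging shows that some environment sequence has

$$R_T\ge\frac{j\,c_0}{450\,\varphi}.\tag{18}$$

Choose the construction with the larger ratio. For larger $T$, append rounds with zero reference and zero cost. □

**Proof of Corollary 4.4.** Mix each rule by (2) with the reference rule $(e,G)$, giving the latter weight $\varepsilon$. The mixed design lies in $\mathcal D_\varepsilon$. The reference rule has loss at most $V+\kappa$, so mixing raises each loss by at most $\varepsilon(V+\kappa)$. Theorem 4.2 gives

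$$R_T\le\big(161V/\varepsilon^2+2\kappa\big)\log K+\varepsilon(V+\kappa)T.$$

Taking $\varepsilon^3=V\log K/((V+\kappa)T)$ proves the upper bound.

For the lower bound with $\kappa=V$, use the first construction with $\varepsilon^3=j/(18T)$ and $\varphi=\varepsilon^2$. Since $j\le T$, its conditions hold. Here $c_0=V$ and the block length is $\lfloor T/j\rfloor$. Equation (18) gives

$$R_T\ge V\,j^{1/3}(18T)^{2/3}/450.\qquad\square$$
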